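# A Short Proof of the Strong Semismoothness of Eigenvalues of Symmetric Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Sun proved that the eigenvalues of a real symmetric matrix are strongly semismooth everywhere. Their proof depends on a perturbation theorem for orthonormal bases of eigenvectors. We give a short proof that needs no such theorem. Sylvester's law of inertia yields a linear equation for the generalized gradients of an eigenvalue, and this equation turns the linearization error into an exact quadratic expression. The resulting bound holds for perturbations of any size, with a constant that depends only on the gaps between unequal eigenvalues of the unperturbed matrix. The same computation gives the local quadratic convergence of Newton's method for ordinary and generalized inverse eigenvalue problems, provided that the data have locally Lipschitz derivatives and the Newton matrices have uniformly bounded inverses.

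**Keywords:** Symmetric matrices, eigenvalues, strong semismoothness, law of inertia, Newton's method, inverse eigenvalue problems

**AMS subject classifications:** 15A18, 49J52, 65F18, 65H10

## 1 Introduction

Newton's method can converge quadratically on equations that are not differentiable. The property responsible for this is strong semismoothness, introduced by Qi and Sun [16] following Mifflin [14]. It requires that a linearization taken at a nearby point predict the function value at a given point up to a second order error.

Let $\mathcal S$ be the space of real symmetric $n\times n$ matrices. For $X\in\mathcal S$, write $\lambda_1(X)\ge\cdots\ge\lambda_n(X)$ for its eigenvalues and $\Lambda(X)=\operatorname{diag}(\lambda_1(X),\dots,\lambda_n(X))$. Given $C:\Re^n\to\mathcal S$ and numbers $\lambda_1^*\ge\cdots\ge\lambda_n^*$, the inverse eigenvalue problem (IEP) asks for a solution of

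$$\lambda_i(C(c))=\lambda_i^*,\qquad i=1,\dots,n. \tag{1}$$

These equations may fail to be differentiable at a solution when some of the prescribed numbers coincide. Nocedal and Overton [15] analyzed Newton's method in this situation by means of Rellich's theorem, and Friedland, Nocedal and Overton [8] did so by means of eigenprojectors. Sun and Sun [19, Theorem 4.8] then identified the underlying fact: $\Lambda$ is strongly semismooth everywhere. This is the theorem we reprove.

The main step in [19] is to show that each ordered orthonormal eigenbasis of $X+H$ lies within $O(\|H\|)$ of some such basis of $X$. It is obtained from an estimate in [18] by block truncation and Gram–Schmidt orthogonalization. Chen and Tseng [3] derive a similar statement from a $\sin\Theta$ theorem. The proof in [19] also uses a description of the points where $\Lambda$ is differentiable, a formula for its derivative there, and a reduction theorem from [18]. The general theory of tame functions [2] gives semismoothness, but it does not supply the second order estimate.

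An example shows why the comparison of eigenbases can be avoided. Let

$$X=\operatorname{diag}(1,0,0),\qquad Y=X+H,$$

and let $q$ be a unit eigenvector of $Y$ for $\mu=\lambda_2(Y)$. The linearization error is

$$\lambda_2(Y)-\lambda_2(X)-q^THq=q^TXq=q_1^2 .$$

The first row of $Yq=\mu q$ reads $q_1=\mu q_1-(Hq)_1$, and $|\mu|\le\|H\|$. Hence the error is at most $4\|H\|^2$. The components $q_2$ and $q_3$ behave erratically as $H\to0$, but we never had to locate them. Our proof carries out this computation for an arbitrary $X$, with a generalized gradient in place of $qq^T$.

Section 2 fixes the definitions and states the three textbook facts that we use. Section 3 contains the whole proof, followed by its relation to earlier ideas. Section 4 treats Newton's method for IEPs and generalized IEPs, and Section 5 concludes.

We use the following notation.

- $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices. The choice of norm does not affect strong semismoothness.
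- $\langle G,Z\rangle=\operatorname{trace}(GZ)$ for $G,Z\in\mathcal S$. Derivatives of real valued functions on $\mathcal S$ are identified with elements of $\mathcal S$ through this inner product.
- For $A\in\mathcal S$, the pseudoinverse $A^\dagger\in\mathcal S$ is obtained by inverting the nonzero eigenvalues of $A$. Thus $AA^\dagger A=A$.
- $\delta(X)$ is the least distance between two unequal eigenvalues of $X$. If $X$ is a multiple of $I$, we put $\delta(X)=\infty$ and $1/\delta(X)=0$.

## 2 Some Basic Facts

### 2.1 Semismooth Functions

Let $\Phi$ be a locally Lipschitz map between finite dimensional spaces. Its generalized derivative in the sense of Clarke [4] is

$$\partial\Phi(y)=\operatorname{conv}\{\lim\Phi'(y^k)\mid y^k\to y,\ \Phi\text{ is differentiable at }y^k\}. \tag{2}$$

**Definition 2.1** *The map $\Phi$ is strongly semismooth at $x$ if it is directionally differentiable at $x$ and*

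$$\Phi(x+h)-\Phi(x)-Vh=O(\|h\|^2)\qquad\text{as }h\to0, \tag{3}$$

*uniformly over $V\in\partial\Phi(x+h)$.*

This is the definition used for matrix functions in [18, 19]. It implies the limit form of semismoothness in [16]. Indeed, if $V\in\partial\Phi(x+th')$ with $t\downarrow0$ and $h'\to h$, then (3) and Lipschitz continuity give

$$Vh'=\frac{\Phi(x+th)-\Phi(x)}{t}+o(1)\to\Phi'(x;h).$$

### 2.2 Eigenvalues

The following facts can be found in [1, 10].

- **Weyl's inequality.** For all $X,Y\in\mathcal S$, $|\lambda_i(Y)-\lambda_i(X)|\le\|Y-X\|$.
- **Sylvester's law of inertia.** If $B\in\mathcal S$ and $P$ is nonsingular, then $B$ and $P^TBP$ have the same numbers of positive, zero and negative eigenvalues. In particular, $\lambda_i(B)=0$ implies $\lambda_i(P^TBP)=0$.
- **Ky Fan's theorem** [7]. Each sum $\lambda_1+\cdots+\lambda_i$ is a convex function on $\mathcal S$.

## 3 Strong Semismoothness of Eigenvalues

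We first record three properties of a generalized gradient of an eigenvalue.

**Lemma 3.1** *Let $Y\in\mathcal S$, $G\in\partial\lambda_i(Y)$ and $B=Y-\lambda_i(Y)I$. Then*

$$\text{(a) }\ |\langle G,Z\rangle|\le\|Z\|\ \text{ for all }Z\in\mathcal S,\qquad\text{(b) }\ \langle G,I\rangle=1,\qquad\text{(c) }\ BG=0 .$$

**Proof.** Since $\lambda_i$ is continuous, these properties are preserved by the limits and convex combinations in (2). We may therefore assume that $\lambda_i$ is differentiable at $Y$ with gradient $G$. Then (a) follows from Weyl's inequality, and (b) from $\lambda_i(Y+tI)=\lambda_i(Y)+t$.

A shift by a fixed multiple of $I$ changes $\lambda_i$ by a constant. So $G$ is also the gradient of $\lambda_i$ at $B$, and $\lambda_i(B)=0$. For any $M\in\Re^{n\times n}$, Sylvester's law gives

$$\lambda_i\big((I+tM)^TB(I+tM)\big)=0\qquad\text{for all small }|t|.$$

Differentiating at $t=0$, we obtain $0=\langle G,M^TB+BM\rangle=2\operatorname{trace}(GBM)$. As $M$ is arbitrary, $GB=0$. Transposing gives (c). $\square$

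These properties yield an exact formula for the linearization error.

**Lemma 3.2** *Let $X,Y\in\mathcal S$ and $G\in\partial\lambda_i(Y)$. Put $A=X-\lambda_i(X)I$, $B=Y-\lambda_i(Y)I$ and $E=B-A$. Then*

$$\lambda_i(Y)-\lambda_i(X)-\langle G,Y-X\rangle=\langle G,EA^\dagger E\rangle. \tag{4}$$

**Proof.** By Lemma 3.1(b), the left side equals $\langle G,A-B\rangle$. By Lemma 3.1(c), $BG=GB=0$, so $\langle G,B\rangle=0$ and $AGA=EGE$. Hence the left side equals

$$\langle G,A\rangle=\langle G,AA^\dagger A\rangle=\langle AGA,A^\dagger\rangle=\langle EGE,A^\dagger\rangle=\langle G,EA^\dagger E\rangle.\qquad\square$$

We can now prove the theorem of Sun and Sun, with an explicit bound.

**Theorem 3.3** *The map $\Lambda$ is strongly semismooth everywhere on $\mathcal S$. Moreover, for all $X,Y\in\mathcal S$ and all $V\in\partial\Lambda(Y)$,*

$$\|\Lambda(Y)-\Lambda(X)-V(Y-X)\|\le\frac{4}{\delta(X)}\,\|Y-X\|^2 . \tag{5}$$

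**Proof.** By Weyl's inequality, $\Lambda$ is Lipschitz. By Ky Fan's theorem, each $\lambda_i$ is a difference of finite convex functions, and is therefore directionally differentiable [17, Theorem 23.1]. It remains to prove (5).

Wherever $\Lambda$ is differentiable, so is each $\lambda_i$. Thus (2) shows that $V(Z)=\operatorname{diag}(\langle G_1,Z\rangle,\dots,\langle G_n,Z\rangle)$ for some $G_i\in\partial\lambda_i(Y)$. In the notation of Lemma 3.2, we have $\|A^\dagger\|\le1/\delta(X)$ and

$$\|E\|\le\|Y-X\|+|\lambda_i(Y)-\lambda_i(X)|\le2\|Y-X\|.$$

By (4) and Lemma 3.1(a), the $i$th entry of the diagonal matrix on the left of (5) has absolute value at most $\|A^\dagger\|\,\|E\|^2\le4\|Y-X\|^2/\delta(X)$. $\square$

The same argument shows that each $\lambda_i$ is strongly semismooth. In its bound, $\delta(X)$ may be replaced by the distance from $\lambda_i(X)$ to the nearest unequal eigenvalue of $X$.

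The factor 4 cannot be lowered. For $\delta>0$, take $X=\operatorname{diag}(\delta,0)$ and $Y=(\delta/2)I$. The derivative of $\Lambda$ at $\operatorname{diag}(\delta/2-\varepsilon,\delta/2)$ is $V(Z)=\operatorname{diag}(Z_{22},Z_{11})$ for every $\varepsilon>0$, so $V\in\partial\Lambda(Y)$. Both sides of (5) then equal $\delta$.

The ingredients of the proof have precedents.

- The statement of Lemma 3.1 is known. It follows from the formula of Hiriart-Urruty and Lewis [9], by which $\partial\lambda_i(Y)$ is the convex hull of the matrices $qq^T$, with $q$ a unit eigenvector for $\lambda_i(Y)$. We do not use that formula.
- Differentiating an invariance is a standard device for spectral functions [12, 6]. There one uses orthogonal similarities, which show that $G$ commutes with $Y$. Using all congruences gives the stronger equation $BG=0$ at once. Shifts combined with congruences also appear in eigenvalue perturbation bounds, for example in Mathias [13].
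- For $G=qq^T$, Lemma 3.2 expresses the second order accuracy of a Rayleigh quotient. This principle is classical and underlies the Kato–Temple bounds [11].

Our contribution is to combine these ideas into a direct proof of (4) and (5) for all generalized gradients. We have not found this argument in the literature. It makes no distinction between simple and multiple eigenvalues, and it compares no eigenvectors or eigenspaces.

## 4 Newton's Methods for Inverse Eigenvalue Problems

The computation in Lemma 3.2 also applies to matrix pencils, so the IEP and the generalized IEP can be treated together. Let $\Omega\subseteq\Re^n$ be open, and let $C,D:\Omega\to\mathcal S$ be continuously differentiable, with $D(c)$ positive definite. Denote by $\mu_1(c)\ge\cdots\ge\mu_n(c)$ the eigenvalues of the problem $C(c)p=\mu D(c)p$. We wish to solve $F(c)=0$, where

$$F_i(c)=\mu_i(c)-\lambda_i^*,\qquad i=1,\dots,n.$$

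Problem (1) is the case $D\equiv I$.

For $c\in\Omega$, choose $P=[p_1,\dots,p_n]$ such that

$$C(c)p_i=\mu_i(c)D(c)p_i\quad(i=1,\dots,n),\qquad P^TD(c)P=I, \tag{6}$$

and form the matrix $W$ with entries

$$W_{ij}=p_i^T\left(\frac{\partial C(c)}{\partial c_j}-\mu_i(c)\frac{\partial D(c)}{\partial c_j}\right)p_i . \tag{7}$$

Let $\mathcal W(c)$ be the set of matrices obtained from all choices of $P$.

**Proposition 4.1** *Suppose that $F(c^*)=0$ and that $C'$ and $D'$ are Lipschitz near $c^*$. Then there are $\rho,L>0$ such that, whenever $\|c-c^*\|\le\rho$, we have $c\in\Omega$ and*

$$\|F(c)-W(c-c^*)\|\le L\|c-c^*\|^2\qquad\text{for all }W\in\mathcal W(c). \tag{8}$$

**Proof.** Put $h=c-c^*$, fix $i$, and write $\mu=\mu_i(c)$ and $p=p_i$. All estimates below are uniform in the choice of $P$. The normalization $p^TD(c)p=1$ gives $\|p\|=O(1)$. The Cholesky factor $R(c)$ in $D(c)=R(c)^TR(c)$ is continuously differentiable, and $\mu=\lambda_i(R(c)^{-T}C(c)R(c)^{-1})$. Thus $\mu-\lambda_i^*=O(\|h\|)$ by Weyl's inequality.

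Set $A=C(c^*)-\lambda_i^*D(c^*)$ and $B=C(c)-\mu D(c)$. Then $Bp=0$, so $Ap=(A-B)p=O(\|h\|)$. Since $A$ does not depend on $c$,

$$p^TAp=(Ap)^TA^\dagger(Ap)=O(\|h\|^2). \tag{9}$$

On the other hand, expanding $C$ and $D$ about $c$ gives

$$\begin{aligned}A&=C(c^*)-\mu D(c^*)+(\mu-\lambda_i^*)D(c^*)\\&=B-\big(C'(c)h-\mu D'(c)h\big)+(\mu-\lambda_i^*)D(c)+O(\|h\|^2).\end{aligned}$$

Therefore $p^TAp=F_i(c)-(Wh)_i+O(\|h\|^2)$. Comparison with (9) proves (8). $\square$

The next iteration is Algorithm 5.2 of [19] when $D\equiv I$. It is the method of Dai and Lancaster [5] when $C$ and $D$ are affine.

**Algorithm 4.2** (Newton's Method)

**Step 0.** *Select $c^0\in\Omega$ and put $k=0$.*

**Step 1.** *Solve (6) at $c^k$ and build $W_k\in\mathcal W(c^k)$ from (7).*

**Step 2.** *Put $c^{k+1}=c^k-W_k^{-1}F(c^k)$, increase $k$ by one, and return to Step 1.*

For $T\subseteq\Omega$, let $\mathcal W_T$ be the set of limits of sequences $W^j\in\mathcal W(y^j)$ with $y^j\in T$ and $y^j\to c^*$.

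**Theorem 4.3** *Let the assumptions of Proposition 4.1 hold.*

*(a) For each $\kappa>0$ there is $r>0$ with the following property. If $\|c^0-c^*\|\le r$, and each $W_k$ is nonsingular with $\|W_k^{-1}\|\le\kappa$, then the iterates stay in $\Omega$ and converge Q-quadratically to $c^*$.*

*(b) Suppose that every matrix in $\mathcal W_T$ is nonsingular. Then there is $r>0$ such that, for $\|c^0-c^*\|\le r$, the algorithm is well defined as long as its iterates lie in $T$. If they all lie in $T$, they converge Q-quadratically to $c^*$.*

**Proof.** (a) Take $r=\min\{\rho,1/(2\kappa L)\}$. If $\|c^k-c^*\|\le r$, then (8) gives

$$\|c^{k+1}-c^*\|=\big\|W_k^{-1}[F(c^k)-W_k(c^k-c^*)]\big\|\le\kappa L\|c^k-c^*\|^2\le\tfrac12\|c^k-c^*\|.$$

The assertion follows by induction.

(b) The sets $\mathcal W(c)$ are uniformly bounded near $c^*$. For $c\in T$ close enough to $c^*$, the smallest singular values of their elements are bounded below by some $1/\kappa>0$, since otherwise a subsequence would converge to a singular element of $\mathcal W_T$. The induction in (a) now applies, with a smaller $r$ if necessary. $\square$

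For $T=\Omega$, taking limits in (6) and (7) shows that $\mathcal W_T=\mathcal W(c^*)$, and the iterates stay in $T$ automatically. With $D\equiv I$, this is Theorem 5.3 of [19]. Taking $T$ to be the set where the eigenvalues are distinct gives Theorem 5.4 there.

Part (a) corresponds to Theorems 5.5 and 5.7 of [19], the second of which settled a conjecture of Dai and Lancaster. Those theorems assume $\limsup_k\|W_k^{-1}\|<\infty$. We fix the bound $\kappa$ in advance because the radius $r$ depends on it. We do not require the eigenvalues at the iterates to be distinct.

## 5 Summary and Possible Future Research Topics

We have derived the strong semismoothness of the eigenvalues of a symmetric matrix from the equation $BG=0$, which comes from the law of inertia, and the identity $A=AA^\dagger A$. The argument gives the global bound (5), and the same computation gives the estimate needed for Newton's method.

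Two questions seem worth pursuing. The first is whether an identity like (4) can shorten the proof in [18] that the projection onto the positive semidefinite cone is strongly semismooth. The second concerns the Newton-like methods of [8], which use approximate eigenvectors. For these methods $Bp$ is small but not zero, and keeping this residual in (9) may simplify their analysis at multiple eigenvalues.
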